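# When the Learner Picks Its Own Hard Examples: Mirror Cycles and Bayes Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian mixture, a classifier trained on a small fraction of the highest-loss examples can be the negative of the Bayes rule. We ask what happens when each trained classifier scores the data for the next one. For norm-bounded logistic regression, nearest-mean classification, and a family of other convex learners, we prove that inversion is transient. At every retained fraction and signal-to-noise ratio, and from every start not collinear with the signal, the rounds converge to two classifiers, possibly equal, that are mirror images about the Bayes direction. Each beats chance, and their average is exactly the Bayes rule. When one sample of $N$ points in dimension $d$ is reused indefinitely, the average of $2k$ rounds has excess risk $O(d/N+k^{-2})$, simultaneously for all $k$. The form of regularization matters: with a weak ridge penalty in place of the norm bound, the rounds can be attracted to an alternation between the Bayes rule and its negative. Under anisotropic noise, a weighted average of two late nearest-mean rounds beats the same learner trained on the whole population.

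## 1 Introduction

Hard-example selection keeps the examples on which a reference model has the largest loss. Anonymous (2027) exhibit a sharp failure of this rule in a Gaussian mixture with signal-to-noise ratio $r$. If the reference is the Bayes classifier and the retained fraction is below an explicit $p^*(r)$, the learner returns the negative of that classifier. They also compute the nearest-mean classifier produced by any fixed scoring direction.

That computation takes a direction as input and returns a direction, so it can be iterated. We ask: *if the inverted learner chooses the next training set, does the inversion persist?* One might expect permanent alternation, since the examples hardest for an inverted classifier are the easiest for the Bayes rule. On the signal axis this is what happens.

Off that axis the outcome is different. Every round moves the classifier to the opposite side of the axis, and the angles on the two sides equalize. Below $p^*(r)$ the classifiers never converge, but their risks do, to a value below $1/2$. The remaining error is an oscillation that cancels over two rounds.

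For the nearest-mean learner this is plane geometry. For logistic regression the update has no closed form, and symmetry does not exclude unequal angles, longer cycles, or chaos. Indeed, the conclusion is false for ridge-logistic regression, which has the same symmetries. Our main step is a monotonicity inequality that excludes all of these behaviors under a norm bound.

We contribute:

- A global description of repeated selection for a family of convex learners, including exact Bayes recovery from two consecutive rounds and, for nearest-mean, a new threshold $p^*(r/2)$.
- A finite-sample guarantee for unlimited rounds on one dataset, with no accumulation of sampling error.
- Two results on scope: a weak ridge penalty can make inversion recur forever, and anisotropy makes hard subsets better than the full population for nearest-mean.

## 2 Related Work

**Selection with a fixed score.** Sorscher et al. (2022), Ayed & Hayou (2023), Kolossov et al. (2024), and Dohmatob et al. (2025) analyze one round of pruning. The last of these lists iterated rescoring as future work. Our model, the selected-mean formula, and $p^*(r)$ come from Anonymous (2027), whose score is independent of the sample. Cui & Lu (2026) allow data reuse and obtain exact high-dimensional asymptotics for two successive fits. Our finite-sample result gives only the order of the error, but it covers infinitely many fits.

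**Repeated selection.** Rescoring is standard in hard-negative mining (Felzenszwalb et al., 2010) and dynamic pruning (Raju et al., 2021). The classical convergence proof for mining retains every currently hard example in its cache. The dynamic benchmarks of Shirali et al. (2023) accumulate error sets and combine models by voting. Here the budget is fixed and only the last direction is remembered. Our iteration also differs from minimizing the average top-$k$ loss (Fan et al., 2017), which returns the zero vector below $p^*(r)$.

**Retraining under feedback.** Repeated selection is an instance of repeated risk minimization, which converges under weak feedback (Perdomo et al., 2020). Farina & Perdomo (2026) obtain stable mixtures under arbitrary feedback by using no-regret learners. The closest result is due to Hardt (2026), who proves that $v_{t+1}\propto\mu+\gamma v_t$ converges to the signal direction for $\gamma\ge0$. He also recovers the signal from consecutive iterates of an affine recursion. In our problem the feedback is negative and arbitrarily strong, and its coefficient depends on the state through an optimization problem. Below $p^*(r)$ there is no fixed direction.

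**Period-two dynamics.** Two-cycles also arise in sharpness-aware minimization (Bartlett et al., 2023). We use Coppel's (1955) principle that an interval map without two-cycles has convergent orbits, and we prove the versions of it that we need. The potential in Appendix D adapts the energy of symmetric threshold networks (Goles-Chacc et al., 1985).

## 3 Setup

Let $y$ be uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,I_d)$, where $d\ge2$, $\mu=re$, $r>0$, and $\|e\|=1$. Put $Z=yx=\mu+\xi$. The classifier $\operatorname{sign}(w^\top x)$ has risk $R(w)=\Phi(-\mu^\top w/\|w\|)$, and the Bayes risk is $R^*=\Phi(-r)$.

For a retained fraction $p\in(0,1)$, write
$$z=\Phi^{-1}(p),\qquad \lambda=\phi/\Phi,\qquad \beta=\lambda(z).$$
Recall that $-1<\lambda'<0$. A unit scoring direction $v$ retains the event $\{v^\top\xi\le z\}$, and $\mathbb E_v$ denotes expectation conditional on it. Then $\mathbb E_vZ=\mu-\beta v$. The inversion threshold is $p^*(r)=\Phi(\lambda^{-1}(r))$, so $p\le p^*(r)$ exactly when $\beta\ge r$.

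Call a $C^2$ loss $\ell$ *admissible* if $h=-\ell'$ is positive and $q=\ell''/h$ is either identically zero, or positive, bounded, and nondecreasing. The linear, logistic, exponential, and softplus-smoothed hinge losses are admissible. For any $B>0$, one round of selection and training is
$$L_v(w)=\mathbb E_v\ell(w^\top Z),\qquad W(v)=\operatorname*{argmin}_{\|w\|\le B}L_v(w),\qquad F(v)=\frac{W(v)}{\|W(v)\|}.$$
The minimizer is unique and nonzero whenever $\mu\ne\beta v$. The linear loss gives the nearest-mean direction $F(v)\propto\mu-\beta v$. We study the iteration $v_{t+1}=F(v_t)$.

## 4 Rescoring Replaces Inversion by a Mirror Cycle

**Theorem 1 (Mirror cycles).** *Fix any $r,B>0$, $p\in(0,1)$, and admissible loss. Let $v_0=e\cos\theta_0+n\sin\theta_0$, where $n\perp e$ is a unit vector and $0<\theta_0<\pi$.*

*(a) **Convergence.** There is $\theta_\infty\in[0,\pi/2)$ such that*
$$v_t-\big(e\cos\theta_\infty+(-1)^t\,n\sin\theta_\infty\big)\to0 .$$
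*Consequently $R(v_t)\to\Phi(-r\cos\theta_\infty)<1/2$ and $R(v_t+v_{t+1})\to R^*$.*

*(b) **Size of the cycle.** With $K=B\sup q$,*
$$\min\Big\{1,\frac r{2\lambda(z-K)}\Big\}\le\cos\theta_\infty\le\min\Big\{1,\frac r{2\lambda(z+K)}\Big\}.$$
*Moreover, $\theta_\infty>0$ whenever $p\le p^*(r)$.*

The proof is in Appendix A. Gaussian integration by parts shows that every learner returns a direction $\mu-\Gamma v$, where $\Gamma>0$ measures the slope of the loss on the selection boundary. We bound how fast $\Gamma$ can fall as the signal along the fitted direction grows. The bound implies that a step up in risk is never fully undone, and neither is a step down. This forces convergence.

**The nearest-mean learner has a second threshold.** For the linear loss $K=0$, and the two bounds coincide:
$$\lim_{t\to\infty} R(v_t)=\begin{cases}R^*,&p\ge p^*(r/2),\\[2pt] \Phi\big(-r^2/(2\beta)\big),&p<p^*(r/2).\end{cases}\tag{1}$$
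The jump from $R^*$ to $1-R^*$ at $p^*(r)$ is replaced by a continuous loss of accuracy that starts at the larger fraction $p^*(r/2)$ (Table 1). For every admissible learner, part (b) gives $\cos\theta_\infty\sim r/(2\beta)$ as $p\to0$.

Table 1: Nearest-mean population risks, evaluated from the formulas.

| $r$ | $p$ | One round, Bayes score | Rescoring, one late round | Rescoring, two late rounds averaged |
|---|---|---|---|---|
| 1 | 0.30 | 0.841 | 0.333 | 0.159 |
| 2 | 0.05 | 0.977 | 0.166 | 0.023 |
| 2 | 0.20 | 0.023 | 0.077 | 0.023 |

**The average is not a minimax solution.** If $p<p^*(r)$ and $w\neq0$, Jensen's inequality gives
$$L_{w/\|w\|}(w)\ge\ell(\mu^\top w-\beta\|w\|)>\ell(0).$$
Minimizing the loss on one's own hardest fraction therefore returns $w=0$. Alternating selection and training preserves a signal that this joint optimization loses.

**Remark 1 (Score noise).** Part (a) also holds with independent Gaussian score noise (Appendix A).

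**One sample supports every round.** Draw $N$ independent examples and assume $m=pN\in\mathbb N$. Let $\hat L_v$ be the mean loss on the $m$ examples with smallest $v^\top Z_i$, breaking ties arbitrarily. Let $\hat v_{t+1}$ be a normalized minimizer of $\hat L_{\hat v_t}$ on the ball of radius $B$.

**Theorem 2 (Unlimited reuse).** *Fix $r,p,B$, an admissible loss with bounded derivative, and $\eta\in(0,\pi/2]$. There is a constant $C$, depending only on these, with the following property. Let $\delta\in(0,1)$ and suppose*
$$\epsilon=\sqrt{(d+\log(1/\delta))/N}\le1/C .$$
*With probability at least $1-\delta$, for every $\hat v_0$ whose angle to $e$ lies in $[\eta,\pi-\eta]$, there are $\zeta_t\ge0$ with $\sum_t\zeta_t\le C$ such that, for all $t\ge0$ and $k\ge1$,*
$$R(\hat v_t+\hat v_{t+1})-R^*\le(C\epsilon+\zeta_t)^2,\qquad R\Big(\sum_{j<2k}\hat v_j\Big)-R^*\le C(\epsilon+1/k)^2 .$$
*In addition, $R(\hat v_t)\le1/2-1/C$ in all but at most $C$ rounds.*

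The initial score may be fitted on the same data. The order $d/N$ matches nearest-mean training on all $N$ examples. The proof, in Appendix B, assumes neither that the update contracts nor that the limiting cycle is unique.

## 5 Dependence on the Regularizer and the Covariance

### 5.1 Does a ridge penalty behave like a norm bound?

For one training set, a ridge penalty is equivalent to a suitable norm bound. Across rounds the equivalent bound varies with the selected set, and this can change the outcome.

**Theorem 3 (Ridge-logistic regression).** *Let $\ell$ be the logistic loss, and let $W(v)$ instead minimize $L_v(w)+\tau\|w\|^2/2$ over $\mathbb R^d$.*

*(a) **Strong penalty.** If $\tau\ge(1+r+\beta)^2/2$, Theorem 1(a) holds.*

*(b) **Weak penalty.** If $p<R^*$, then for every sufficiently small $\tau>0$ there is a neighborhood of $e$ from which $v_{2t}\to e$ and $v_{2t+1}\to-e$. For $v_0\ne e$ in this neighborhood, $R(v_t+v_{t+1})\to1/2$.*

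In (b) both selected sets are separable. The inverted fit has the smaller margin, so it acquires the larger norm, and this imbalance makes the alternation attracting (Appendix C). No fixed norm bound has that effect, however large it is.

### 5.2 Two hard subsets can beat the full population

Now let $x\mid y\sim\mathcal N(y\mu,\Sigma)$ with $\Sigma\succ0$. Write $\|w\|_\Sigma^2=w^\top\Sigma w$ and $r^2=\mu^\top\Sigma^{-1}\mu$, so that $R(w)=\Phi(-\mu^\top w/\|w\|_\Sigma)$. Whitening extends Theorem 1 to learners that use this norm. The ordinary nearest-mean learner does not know $\Sigma$. It returns $\mu$ on the full population, and under rescoring it follows
$$w_{t+1}=\mu-\beta\,\Sigma w_t/s_t,\qquad s_t=\|w_t\|_\Sigma .$$
Here $s_t$ is the standard deviation of the scores in round $t$.

**Theorem 4 (Improvement over full-data training).** *Let $p\ne p^*(r)$ and $w_0\ne0$, and put*
$$\bar w_t=\frac{w_t}{\sqrt{s_t}}+\frac{w_{t+1}}{\sqrt{s_{t+1}}},\qquad \kappa_t=\frac{\sqrt{s_ts_{t+1}}}\beta .$$
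*Then $w_{t+2}-w_t\to0$, and the angle between $\bar w_t$ and $(\Sigma+\kappa_tI)^{-1}\mu$ tends to zero. Hence $\limsup_t R(\bar w_t)\le R(\mu)$. The inequality is strict unless $\mu$ is an eigenvector of $\Sigma$, in which case $\mu$ is already Bayes optimal.*

Two consecutive hard subsets thus yield a regularized discriminant without an estimate of the covariance matrix. Appendix D gives the proof.

## 6 Discussion and Conclusion

Under a norm bound, inversion does not survive rescoring from any start off the signal axis. It gives way to a symmetric oscillation that two rounds cancel. The oscillation is invisible in the accuracy curve, which settles at a plateau. Such a plateau need not mean that the selected data lack information, and comparing consecutive weight vectors can reveal the difference.

**Limitations.** The results concern linear classifiers on two Gaussian classes, and we report no experiments. The exact hinge and squared losses are not admissible. For nonlinear losses we do not claim that $\theta_\infty$ is independent of the start. The constants in Theorem 2 are not uniform in $p,r,B$, and Theorem 3 does not cover every pair $(p,\tau)$. Each round scores the whole dataset, so we claim no computational saving.

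## A Proof of Theorem 1

Since $(\log h)'=-q$ is bounded, $h$ and $\ell''$ grow at most exponentially. This justifies the differentiations and integrations by parts below.

We also use a standard stability bound. If $w$ and $\tilde w$ minimize differentiable functions $f$ and $\tilde f$ on the same convex set, and $f$ is $\nu$-strongly convex, then adding the two first-order conditions gives
$$\|w-\tilde w\|\le\nu^{-1}\|\nabla f(\tilde w)-\nabla\tilde f(\tilde w)\|.\tag{2}$$

**The boundary coefficient.** Let $T$ be a standard normal conditioned on $T\le z$, and let $G$ be an independent standard normal. For $\psi\in[0,\pi]$, $b\in[-r,r]$, and $\rho\ge0$, define
$$X=T\cos\psi+G\sin\psi,\qquad A=b+X,\qquad A_0=b+z\cos\psi+G\sin\psi,$$
$$\Gamma_\rho(\psi,b)=\beta\,\frac{\mathbb Eh(\rho A_0)}{\mathbb Eh(\rho A)}>0 .$$
If $u$ is a unit vector with $u^\top v=\cos\psi$ and $u^\top\mu=b$, then $u^\top Z$ has the law of $A$ under $\mathbb E_v$. Integration by parts on the selected halfspace reads
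$$\mathbb E_v[\xi f(\xi)]=\mathbb E_v\nabla f(\xi)-\beta\,\mathbb E[f(\xi)\mid v^\top\xi=z]\,v .$$
Taking $f=h(\rho u^\top Z)$ gives
$$-\nabla L_v(\rho u)=\mathbb E[h(\rho A)]\,\big(\mu-\Gamma_\rho(\psi,b)\,v\big)-\mathbb E[\ell''(\rho A)]\,\rho u .\tag{3}$$

Let $\rho(\psi,b)$ be the smallest minimizer of $\mathbb E\ell(\rho A)$ on $[0,B]$, and let $\Gamma(\psi,b)$ be the value of $\Gamma_\rho$ there. The minimizer is zero exactly when $\mathbb EA\le0$, and in that case $\Gamma=\beta$.

The function $\Gamma$ is Lipschitz. If $q\equiv0$ it is constant. Otherwise $\mathbb E[A^2\ell''(\rho A)]$ has a positive lower bound by compactness, so $\rho(\psi,b)$ is Lipschitz by (2), while $\Gamma_\rho(\psi,b)$ is $C^1$ in its three arguments.

**Reduction to an interval map.** For $\theta,\alpha\ge0$ with $\theta+\alpha\le\pi$, define the Lipschitz function
$$\Delta(\theta,\alpha)=r\sin\alpha-\sin(\theta+\alpha)\,\Gamma(\theta+\alpha,\,r\cos\alpha).$$

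**Lemma 1.** *There is a continuous function $g$ on $(0,\pi)$ with $0<g(\theta)<\pi-\theta$ such that*
$$F(e\cos\theta+n\sin\theta)=e\cos g(\theta)-n\sin g(\theta).$$
*For $\alpha\in[0,\pi-\theta]$, $\Delta(\theta,\alpha)$ has the sign of $\alpha-g(\theta)$.*

*Proof.* We have $\Delta(\theta,0)<0<\Delta(\theta,\pi-\theta)$. Let $\alpha$ be any zero, and put $v=e\cos\theta+n\sin\theta$ and $u=e\cos\alpha-n\sin\alpha$. Evaluate $\rho$ and $\Gamma$ at $(\theta+\alpha,r\cos\alpha)$.

The equation $\Delta=0$ says that $\mu-\Gamma v$ is orthogonal to $e\sin\alpha+n\cos\alpha$, so it is a multiple of $u$. The multiple is positive because both vectors have negative $n$-components. If $\rho=0$, then $\Gamma=\beta$ and $\mathbb EA=u^\top(\mu-\beta v)>0$, a contradiction. Hence $\rho>0$.

By (3), $\nabla L_v(\rho u)$ is a multiple of $u$. Optimality of $\rho$ makes this multiple zero if $\rho<B$ and nonpositive if $\rho=B$. These are the optimality conditions on the ball, so $F(v)=u$. The zero is therefore unique, and we call it $g(\theta)$. The sign statement and the continuity of $g$ follow from the continuity of $\Delta$. □

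**The monotonicity inequality.**

**Lemma 2.** *For each $\psi\in(0,\pi)$, the function $b\mapsto b/2+(1-\cos\psi)\,\Gamma(\psi,b)$ is nondecreasing.*

*Proof.* The case $q\equiv0$ is immediate, so let $q>0$. Write $c=\cos\psi$ and $s=\sin\psi$. The density of $X$ is
$$e^{-V(x)}=p^{-1}\phi(x)\,\Phi\big((z-cx)/s\big),$$
and $V''\ge1$ because $\Phi$ is log-concave. Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the probability density proportional to $h(\rho(b+x))e^{-V(x)}$.

Put $M(x)=s^{-1}\lambda((z-cx)/s)$. Then $M(x)e^{-V(x)}=\beta s^{-1}\phi((x-cz)/s)$, so $\Gamma=\langle M(X)\rangle$. Since $-1<\lambda'<0$,
$$(1-c)M'(x)=\frac{-c\,\lambda'((z-cx)/s)}{1+c}\le\frac12 .$$
Thus $k(x)=x/2-(1-c)M(x)$ is nondecreasing, and
$$b/2+(1-c)\Gamma=\langle A\rangle/2-\langle k(X)\rangle .$$
It suffices to show that, along $\rho=\rho(\psi,b)$, the quantity $\langle A\rangle$ is nondecreasing in $b$ and $\langle k(X)\rangle$ is nonincreasing.

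*Fixed scale.* First hold $\rho$ fixed. Put $Q=\rho q(\rho A)$, a nondecreasing function of $X$. Integration by parts gives $\operatorname{Cov}(X,V'(X)+Q)=1$. Therefore
$$\partial_b\langle A\rangle=1-\operatorname{Cov}(X,Q)=\operatorname{Cov}(X,V'(X))>0,\qquad \partial_b\langle k\rangle=-\operatorname{Cov}(k,Q)\le0 .\tag{4}$$

The derivative of $\mathbb E\ell(\rho A)$ in $\rho$ is $-\langle A\rangle\,\mathbb Eh(\rho A)$. By (4), the range of $b$ thus splits into three consecutive intervals, possibly empty, on which $\rho=0$, $0<\rho<B$, and $\rho=B$. On the first and third, (4) proves the claim.

*Interior scale.* On the middle interval $\langle A\rangle=0$. There $\mathbb E[Ah(\rho A)]$ has negative derivative in $\rho$ and, by (4), positive derivative in $b$. The implicit function theorem gives $\dot\rho=d\rho/db>0$. Hence
$$\frac d{db}\langle k\rangle=-\operatorname{Cov}(k,S),\qquad S=q(\rho A)(\rho+\dot\rho A).$$
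Since $q$ is nondecreasing, $\langle q(\rho A)A\rangle\ge q(0)\langle A\rangle\ge0$, and so $\langle S\rangle\ge0$.

As a function of $X$, $S$ is negative where $\rho+\dot\rho A<0$, and it is nonnegative and nondecreasing on the remaining half-line. Thus $S-\langle S\rangle$ changes sign once, from negative to positive, at some point $x_0$. It follows that
$$\operatorname{Cov}(k,S)=\big\langle(k(X)-k(x_0))(S-\langle S\rangle)\big\rangle\ge0 .$$
Continuity joins the three intervals. □

**Lemma 3.** *There is $c_0>0$ such that, whenever $\theta\in(0,\pi)$ and $\alpha=g(\theta)\ne\theta$,*
$$\frac{g(\alpha)-\theta}{\alpha-\theta}\ge c_0\cos\frac{\theta+\alpha}2>0 .$$

*Proof.* Put $\psi=\theta+\alpha<\pi$. Using $\Delta(\theta,\alpha)=0$ and the identity $\sin\psi\,(\cos\theta-\cos\alpha)=(1-\cos\psi)(\sin\alpha-\sin\theta)$, we obtain
$$-\Delta(\alpha,\theta)=r(\sin\alpha-\sin\theta)\left\{1+(1-\cos\psi)\frac{\Gamma(\psi,r\cos\theta)-\Gamma(\psi,r\cos\alpha)}{r\cos\theta-r\cos\alpha}\right\}.$$
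The braces are at least $1/2$ by Lemma 2. Also $(\sin\alpha-\sin\theta)/(\alpha-\theta)\ge(2/\pi)\cos(\psi/2)$. By Lemma 1, the left side has the sign of $g(\alpha)-\theta$, and its modulus is at most $\operatorname{Lip}(\Delta)\,|g(\alpha)-\theta|$. Take $c_0=r/(\pi\operatorname{Lip}(\Delta))$. □

**Convergence.** Lemma 1 gives $v_t=e\cos\theta_t+(-1)^tn\sin\theta_t$ with $\theta_{t+1}=g(\theta_t)$. We claim that $\theta_{t+1}>\theta_t$ implies $\theta_i>\theta_t$ for all $i>t$.

Otherwise take the first $i>t$ with $\theta_i\le\theta_t$, and put $\alpha=\theta_{i-1}>\theta_t$. Some $j\in[t,i-2]$ satisfies $\theta_t\le\theta_j<\alpha\le\theta_{j+1}$. Since $g(\theta_j)\ge\alpha>g(\alpha)$, there is $\theta\in[\theta_j,\alpha)$ with $g(\theta)=\alpha$. Then $g(\alpha)\le\theta_t\le\theta<\alpha$, contradicting Lemma 3. The same argument applies with the inequalities reversed.

If $(\theta_t)$ is eventually monotone, it converges. Otherwise it switches between up-steps and down-steps infinitely often. By the claim, the values from which it steps up increase to a limit $\theta_-$, and those from which it steps down decrease to a limit $\theta_+$. Every value of the first kind lies below every value of the second, so $0<\theta_-\le\theta_+<\pi$. Continuity along the switches gives $g(\theta_\pm)=\theta_\mp$, and Lemma 3 forces $\theta_-=\theta_+$.

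In both cases $\theta_t\to\theta_\infty$, and $\theta_t+\theta_{t+1}<\pi$ gives $\theta_\infty\le\pi/2$. A positive limit is a fixed point of $g$, so it is strictly below $\pi/2$. Hence $v_t+v_{t+1}\to2e\cos\theta_\infty\neq0$, which proves (a).

**Size of the cycle.** We have $|\log h(\rho A)-\log h(\rho A_0)|\le K(z-T)$. The variables $T$ and $A_0$ are independent, and $\mathbb Ee^{\pm K(z-T)}=\beta/\lambda(z\pm K)$. Therefore
$$\lambda(z+K)\le\Gamma\le\lambda(z-K).$$
For $\theta\le\pi/2$,
$$\Delta(\theta,\theta)=\sin\theta\,\big[r-2\cos\theta\;\Gamma(2\theta,r\cos\theta)\big].\tag{5}$$
If $\theta_\infty>0$, the bracket vanishes at $\theta_\infty$, which gives both bounds.

If $2\Gamma(0,r)>r$, then (5) and Lemma 1 give $g(\theta)>\theta$ for all small $\theta$, so $\theta_\infty\ne0$. Hence $\theta_\infty=0$ implies $2\lambda(z+K)\le r$, and the bounds hold in this case too. Finally, if $p\le p^*(r)$, then $\mathbb EA=r-\beta\le0$ at $(\psi,b)=(0,r)$. Thus $\Gamma(0,r)=\beta\ge r$ and $\theta_\infty>0$. □

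**Score noise.** Add independent Gaussian noise of variance $\omega^{-2}-1$ to the score, where $0<\omega<1$. The selected mean becomes $\mu-\omega\beta v$. The same integration by parts replaces $\Gamma(\psi,b)$ by $\omega\Gamma(\psi',b)$, where $\cos\psi'=\omega\cos\psi$. Since $\omega(1-\cos\psi)\le1-\cos\psi'$, Lemma 2 holds for the new coefficient, and the rest of the proof of (a) is unchanged.

## B Proof of Theorem 2

Constants depend only on $r,p,B,\ell,\eta$ and may change between lines. The map $g$ does not depend on $d$.

**Regularity.** The gradient $\nabla L_v(w)$ is Lipschitz in $v$, uniformly in $d$ and $\|w\|\le B$. To see this, couple the two selected laws by the planar rotation of $\xi$ that takes $v$ to $v'$. Each one-dimensional projection of $\xi$ moves by at most $C\|v-v'\|$ in $L^2$, and $h$ and $\ell''$ are bounded.

If $q>0$, then $L_v$ is strongly convex on the ball with a dimension-free constant. Indeed, for unit $u$, the quantity $\mathbb E_v[\ell''(w^\top Z)(u^\top Z)^2]$ is positive and continuous. It involves only $u,v,w,\mu$, so compactness in $\mathbb R^4$ bounds it below. By (2), $W$ is then Lipschitz.

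It follows that $F$ is Lipschitz on any compact range of angles on which $\mu\ne\beta v$. For $q\equiv0$ this follows from the explicit formula for $F$.

**A trapping interval.** We construct a compact interval $J\supset[\eta,\pi-\eta]$ on which $\mu\neq\beta v$ and $\theta+g(\theta)<\pi$, such that $g(J)$ lies in the interior of $J$ relative to $[0,\pi]$.

If $p>p^*(r)$, then $F$ is continuous on the whole sphere, and symmetry gives $F(\pm e)=e$. So $g$ extends continuously with $g(0)=g(\pi)=0$. Take $J=[0,j_+]$ with $\max\{\pi-\eta,\max g\}<j_+<\pi$.

If $p\le p^*(r)$, Appendix A gives $g(\theta)>\theta$ near $0$. Hence, for a sufficiently small $j_-\in(0,\eta)$, we have $g>j_-$ on $[j_-,\pi-\eta]$. Since $g(\theta)\to0$ as $\theta\to\pi$, the maximum $\bar g$ of $g$ on $[j_-,\pi)$ is attained, and $\bar g<\pi$. Any $\alpha\in(\pi-\eta,\bar g]$ equals $g(\theta)$ for some $\theta\ge j_-$, and then $\theta<\pi-\alpha<\alpha$. Lemma 3 gives $g(\alpha)>\theta\ge j_-$. We may therefore take $J=[j_-,j_+]$ with $j_+$ slightly above $\max\{\pi-\eta,\bar g\}$.

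**One round, uniformly over scores.** Let $\mathcal H$ be the class of intersections of at most two open or closed halfspaces, which has VC dimension $O(d)$. For $\varphi=1$, or $\varphi=u^\top Z$ with a fixed unit vector $u$, put
$$Y_\varphi=\sup_{H\in\mathcal H}|(P_N-P)(\varphi\mathbf 1_H)| ,$$
where $P_N$ is the empirical law of $Z$ and $P$ is its population law. The maximal inequality for VC classes gives $\mathbb EY_\varphi\le C\|\varphi\|_{L^2(P)}\sqrt{d/N}$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1).

The $i$th Doob martingale increment of $Y_\varphi$ has modulus at most $(|\varphi(Z_i)|+P|\varphi|)/N$. So $Y_\varphi-\mathbb EY_\varphi$ is sub-Gaussian with variance proxy $C/N$. A union bound over a $1/2$-net of at most $5^d$ directions shows that, with probability at least $1-\delta$,
$$\sup_{H\in\mathcal H}\Big\{|(P_N-P)\mathbf 1_H|+\|(P_N-P)(Z\mathbf 1_H)\|\Big\}\le C\epsilon .\tag{6}$$
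The rest of the proof is deterministic on this event.

The level sets of $h(w^\top Z)$ are halfspaces or trivial. Integrating (6) over the levels in $[0,\sup h]$ gives
$$\|(P_N-P)(Z\,h(w^\top Z)\mathbf 1_H)\|\le C\epsilon$$
for every $w$ and every halfspace $H$.

Let $\hat z$ be the $m$th smallest value of $v^\top\xi_i$. Almost surely the sample is in general position. Even with ties, the selected set is then cut out by halfspaces arbitrarily close to $\{v^\top\xi\le\hat z\}$. Thus $|\Phi(\hat z)-p|\le C\epsilon$, which gives $|\hat z-z|\le C\epsilon$. Moving the population cutoff from $\hat z$ to $z$ costs another $C\epsilon$, because $\mathbb E[\,|u^\top Z|\mid v^\top\xi=s]\le r+|s|+1$ for unit $u$. Therefore
$$\sup_{v,w}\|\nabla\hat L_v(w)-\nabla L_v(w)\|\le C\epsilon .$$

For angles in $J$, both $\|W(v)\|$ and $\|\mu-\beta v\|$ are bounded below. Let $\theta_t$ now denote the angle between $\hat v_t$ and $e$. Using (2), or the explicit formula when $q\equiv0$, induction shows that for small enough $\epsilon$ and all $t$,
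$$\theta_t\in J,\qquad\|\hat v_{t+1}-F(\hat v_t)\|\le\gamma,\qquad|\theta_{t+1}-g(\theta_t)|\le\gamma,\qquad\text{where }\gamma=C\epsilon .\tag{7}$$

**Errors do not accumulate.** Let $\Lambda\ge1$ be a Lipschitz constant for $g$ on $J$. Let $c\in(0,1]$ be a lower bound on $J$ for the ratio in Lemma 3, and put $\kappa=c/(20\Lambda^2)$. We claim that
$$D:=g(\theta_t)-\theta_t\ge\gamma/\kappa\quad\Longrightarrow\quad\theta_i>\theta_t+\kappa D\ \text{ for all }i>t .$$

Suppose $i$ is the first failure, and put $\alpha=\theta_{i-1}\ge\theta_t$. By (7), $g(\alpha)\le\theta_t+2\kappa D\le g(\theta_t)-D/2$. The Lipschitz bound then gives $\alpha\ge\theta_t+D/(2\Lambda)$, and so
$$\alpha-\gamma\ge\max\{\theta_t,g(\alpha)\}+\frac D{4\Lambda}.\tag{8}$$

Choose $j\in[t,i-2]$ with $\theta_t\le\theta_j<\alpha\le\theta_{j+1}$. Since $g(\theta_j)\ge\alpha-\gamma>g(\alpha)$, some $\theta\in[\theta_j,\alpha]$ has $g(\theta)=\alpha-\gamma$. By (8) and the Lipschitz bound, $\alpha-\theta\ge D/(4\Lambda^2)>\gamma$, so $g(\theta)>\theta$. Lemma 3 and (8) now give
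$$g(g(\theta))\ge(1-c)\theta+c\,g(\theta)\ge\theta_t+\frac{cD}{4\Lambda}.$$
On the other hand,
$$g(g(\theta))\le g(\alpha)+\Lambda\gamma\le\theta_t+3\Lambda\kappa D=\theta_t+\frac{3cD}{20\Lambda}.$$
This contradiction proves the claim. Reversing the inequalities proves its counterpart for downward steps.

Put $D_t=|g(\theta_t)-\theta_t|$. By the claim, the sum of $\kappa D_t$ over upward rounds with $D_t\ge\gamma/\kappa$ telescopes to at most $\pi$. The same holds for downward rounds. Hence
$$D_t\le\gamma/\kappa+\zeta_t',\qquad \zeta_t'\ge0,\qquad\sum_t\zeta_t'\le2\pi/\kappa .\tag{9}$$

**Risk bounds.** On $J$ we have $\cos\theta+\cos g(\theta)\ge c_1$ for some $c_1>0$. By Lemma 1 and (7), the component of $\hat v_t+\hat v_{t+1}$ along $e$ is at least $c_1-\gamma\ge c_1/2$, and its orthogonal component has norm at most $D_t+\gamma$.

A vector at an acute angle $\omega$ to $e$ has excess risk at most $r\tan^2\omega$. Together with (9), this proves the first bound, with $\zeta_t=C\zeta_t'$.

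The sum of $k$ consecutive pairs has component at least $kc_1/2$ along $e$, and its orthogonal component has norm at most $C(k\epsilon+1)$. This proves the second bound. Finally, $2\cos\theta_t\ge c_1-D_t$, and by (9) at most $C$ rounds have $D_t>c_1/2$. □

## C Proof of Theorem 3

**Strong penalty.** Redefine $\rho(\psi,b)$ as the minimizer of $\mathbb E\ell(\rho A)+\tau\rho^2/2$ over $\rho\ge0$. Lemma 1 holds by the same proof, applied to the penalized gradient. Only Lemma 2 needs checking. Where $\mathbb EA\le0$, we have $\rho=0$ and (4) applies. Elsewhere
$$\tau\rho=\mathbb E[Ah(\rho A)]\le\mathbb EA/2\le(r+\beta)/2 .$$
Put $U=\rho A$. Since $\operatorname{Var}A\le1$, the assumption on $\tau$ gives $\mathbb EU_+\le\rho(1+r+\beta)<1$. The logistic loss has $h(0)=1/2$ and $0<\ell''\le1/4$, so at fixed $\rho$,
$$\partial_b\,\mathbb E[Ah(\rho A)]=\mathbb E[h(U)-U\ell''(U)]\ge(1-\mathbb EU_+)/2>0 .$$
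Thus $\dot\rho>0$. Also $\langle A\rangle=\tau\rho/\mathbb Eh(U)\ge0$.

The interior-scale argument used only these two facts to show that $\langle S\rangle\ge0$ and that $\langle k\rangle$ is nonincreasing. Moreover, $\frac d{db}\log\mathbb Eh(U)=-\langle S\rangle\le0$, so $\langle A\rangle$ is nondecreasing. Lemma 2 follows, and with it Theorem 1(a).

**Weak penalty.** Since $p<R^*$, we have $\beta>-z>r$, and $W(v)\ne0$ for all $v$. Substituting $-\nabla L_v(W)=\tau W$ into (3) gives
$$F(v)=\frac{\mu-\Gamma(v)v}{\|\mu-\Gamma(v)v\|},\tag{10}$$
where $\Gamma(v)>0$ is the boundary coefficient at $W(v)$. It is continuous in $v$.

At $v=\pm e$, symmetry and $v^\top(\mu-\beta v)<0$ give $W(v)=-\rho_\pm v$ with $\rho_\pm>0$. The margin along $-v$ is $A=a_\pm+D$, where $a_\pm=-z\mp r>0$ and $D=z-T$ has density $\beta e^{zs-s^2/2}$ on $s\ge0$. Also $A_0=a_\pm$.

The equation $\tau\rho_\pm=\mathbb E[Ah(\rho_\pm A)]$ forces $\rho_\pm\to\infty$ as $\tau\to0$. As $\rho\to\infty$, we have $h(\rho A)=e^{-\rho A}(1+o(1))$ uniformly in $D$, while $\mathbb Ee^{-\rho D}\sim\beta/\rho$ and $\mathbb E[De^{-\rho D}]=O(\rho^{-2})$. Therefore
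$$\tau\rho_\pm^2\sim a_\pm\beta e^{-\rho_\pm a_\pm},\qquad\Gamma_\pm:=\Gamma(\pm e)\sim\rho_\pm\sim\frac{\log(1/\tau)}{a_\pm}.$$
Since $a_+<a_-$, we have $\Gamma_+-\Gamma_->r$ for all small $\tau$.

By (10), one round multiplies the component orthogonal to $e$ by $-\Gamma(v)/\|\mu-\Gamma(v)v\|$. As $v\to e$, the two-round factor tends to
$$\frac{\Gamma_+\Gamma_-}{(\Gamma_+-r)(\Gamma_-+r)}=\frac{\Gamma_+\Gamma_-}{\Gamma_+\Gamma_-+r(\Gamma_+-\Gamma_--r)}<1 .$$
Hence the cycle $\{e,-e\}$ attracts a neighborhood of $e$.

For $v_0\ne e$ in that neighborhood, (10) puts consecutive iterates on opposite sides of the axis, with $\theta_t+\theta_{t+1}<\pi$. Their sum makes the angle $|\theta_t-\theta_{t+1}|/2\to\pi/2$ with $e$, so its risk tends to $1/2$. □

## D Proof of Theorem 4

**A two-round potential.** Put $u_t=w_t/s_t$, so that $\|u_t\|_\Sigma=\|\Sigma u_t\|_{\Sigma^{-1}}=1$. The triangle inequality gives $|r-\beta|\le\|w_{t+1}\|_{\Sigma^{-1}}\le r+\beta$. Since $\beta\neq r$, both $s_t$ and $\kappa_t$ stay in a compact subset of $(0,\infty)$.

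The bounded sequence
$$H_t=\mu^\top\Sigma(u_t+u_{t+1})-\beta\,u_t^\top\Sigma^2u_{t+1}$$
satisfies
$$H_{t+1}-H_t=(u_{t+2}-u_t)^\top\Sigma w_{t+2}=\tfrac12s_{t+2}\|u_{t+2}-u_t\|_\Sigma^2 .$$
Hence $u_{t+2}-u_t\to0$, and the recursion gives $w_{t+2}-w_t\to0$.

**The averaged direction.** We now have
$$s_tu_t=\mu-\beta\Sigma u_{t+1}+o(1),\qquad s_{t+1}u_{t+1}=\mu-\beta\Sigma u_t .$$
Multiply these by $\sqrt{s_{t+1}}$ and $\sqrt{s_t}$ respectively, and add. The result is
$$\beta(\Sigma+\kappa_tI)\,\bar w_t=(\sqrt{s_t}+\sqrt{s_{t+1}})\,\mu+o(1),$$
which proves the statement about the angle.

**Comparison with the full population.** In an eigenbasis of $\Sigma$, let $\varsigma$ equal the $i$th eigenvalue with probability $\mu_i^2/\|\mu\|^2$. For $\kappa>0$, put $f=(\varsigma+\kappa)^{-1}$ and $w=(\Sigma+\kappa I)^{-1}\mu$. Then $\mu^\top w>0$, and two applications of Jensen's inequality give
$$\frac{\|\mu\|^2\|w\|_\Sigma^2}{(\mu^\top w)^2}=\frac{\mathbb Ef-\kappa\,\mathbb Ef^2}{(\mathbb Ef)^2}\le\frac1{\mathbb Ef}-\kappa\le\mathbb E\varsigma .$$
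The right side is the value of the leftmost ratio at $w=\mu$, so $R(w)\le R(\mu)$. The inequality is strict unless $\varsigma$ is constant, that is, unless $\mu$ is an eigenvector of $\Sigma$. Since $\kappa_t$ stays in a compact set, strictness carries over to the limit superior. □
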